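# ON THE NUMBER OF VALUES NEEDED BY QUALITATIVE CAUSAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A directed acyclic graph (DAG) can describe the independencies of a probability distribution, or those of a *relation*, which records only which combinations of values are possible. In the probabilistic case, every DAG is realized exactly by binary variables. We show that in the relational case no fixed number of values is enough, even for DAGs with at most two parents per node. The worst case is governed by the number of ancestors of a node. If no node has more than $m$ ancestors, then $O(m\log^2 m)$ values per variable suffice, however large the DAG is, and some such DAGs need at least $m-3$.

## INTRODUCTION AND SUMMARY OF RESULTS

Conditional independence has a qualitative counterpart in which probabilities play no part. Two sets of variables are independent given a third if, once the third is fixed, every possible value of the first can occur with every possible value of the second. Database theory calls such statements *embedded multivalued dependencies* [Fagin, 1977]. They obey the semi-graphoid axioms, so the $d$-separation criterion is sound for them [Verma & Pearl, 1988]. A recent comparison of the two notions is given in [Hannula, 2023].

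Geiger and Pearl [1988] proved that every DAG is a *perfect map* of some distribution: the independencies of the distribution are exactly the $d$-separations. Their construction uses very large domains, and they conjectured that binary or normal variables would do. Both conjectures are true [Meek, 1995; Spirtes et al., 1993]. They also pointed out that their completeness analysis did not cover qualitative dependencies.

We regard the bare existence of a qualitative realization as known. Parity equations on the subgraphs used by Geiger and Pearl realize any single dependency, and the direct product of [Fagin, 1982] combines these realizations. The product has one factor per dependency, so the domains can be doubly exponential in the number of nodes. Meek's argument does not help to shrink them. It chooses the numerical parameters generically, and a relation has no parameters to choose.

This leads to three questions, which we have not found in the literature.

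1. Is every DAG a perfect map of a relation on binary variables?
2. If not, does some other fixed number of values suffice?
3. If not, how many values are needed?

We answer them as follows. A node counts as one of its own ancestors, and $\log$ is to base 2.

1. No. A DAG with four nodes is a counterexample.
2. No. For every $q$ there is a DAG with three layers, and another with at most two parents per node, that needs more than $q$ values.
3. Let $Q(m)$ be the least number of values that suffices for all DAGs in which every node has at most $m$ ancestors. Then
$$m-3\;\le\;Q(m)\;\le\;6m\log^2(2m)+1. \tag{1}$$

Thus the worst-case cost is $\log m+O(\log\log m)$ bits per variable, against one bit in the probabilistic case. The upper bound does not involve the number $n$ of nodes. Since $m\le n$, it also replaces the doubly exponential domains by domains of size $O(n\log^2 n)$.

The proofs borrow from distributed computing. Certifying a count along a tree, and refuting short certificates by splicing valid ones, are standard techniques for locally checkable proofs [Korman et al., 2010; Göös & Suomela, 2016]. Nested intervals, rounded so that few are needed, come from ancestry labeling of trees [Kannan et al., 1992; Fraigniaud & Korman, 2010; Dahlgaard et al., 2015].

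## REALIZING A DAG BY A RELATION

We first recall $d$-separation. A path, taken without regard to the direction of its links, is *active* given $Z$ if each of its head-to-head nodes is in $Z$ or has a descendant there, and all its other nodes lie outside $Z$. For disjoint sets $X,Y,Z$ we write $I(X,Z,Y)_D$ if no active path of $D$ joins $X$ to $Y$. The *family* of a node consists of the node and its parents. A set of nodes is *ancestral* if it contains the parents of all its members.

**Definition:** A *relation* $R$ is a finite nonempty set of tuples, each assigning a value to every node. For disjoint sets $X,Y,Z$ we write $I(X,Z,Y)_R$ if, whenever $\sigma,\tau\in R$ agree on $Z$, some tuple of $R$ agrees with $\sigma$ on $X\cup Z$ and with $\tau$ on $Y\cup Z$.

**Definition:** $D$ is an *I-map* of $R$ if $I(X,Z,Y)_D$ always implies $I(X,Z,Y)_R$. It is a *perfect map* of $R$ if the converse holds as well. $R$ is *$q$-valued* if no variable takes more than $q$ values in it.

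The difficulty already appears in the wet-pavement example of [Geiger & Pearl, 1988]. Rain ($\alpha$) and a broken pipe ($\delta$) are causes of a wet pavement ($\beta$), which is a cause of slipping ($\gamma$):
$$\alpha\rightarrow\beta\leftarrow\delta,\qquad \beta\rightarrow\gamma .$$
Suppose this DAG is a perfect map of a binary relation. No variable is constant, and all four pairs of values of $\alpha,\delta$ occur. Since $\alpha$ and $\beta$ are dependent, some value of $\alpha$ forces a value of $\beta$. So does some value of $\delta$. These two can occur together, so they force the same value $y$. Hence three of the four pairs force $\beta=y$, and the other value of $\beta$ occurs only with the fourth pair.

If the fourth pair also occurs with $y$, then $I(\alpha,\beta,\delta)$ holds. If it does not, then $\beta$ is a function of its parents and $I(\beta,\{\alpha,\delta\},\gamma)$ holds. Neither statement is a $d$-separation, which settles the first question.

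For the other two questions we need the qualitative form of the usual product decomposition.

**Lemma 1:**

(a) Suppose that, for each node $v$ and each assignment to its parents, a nonempty set of values of $v$ is declared *permitted*. Then $D$ is an I-map of the relation formed by the tuples in which every value is permitted.

(b) Let $D$ be an I-map of $R$, and let $A$ be ancestral. An assignment to $A$ extends to a tuple of $R$ provided that its restriction to the family of each node of $A$ does.

**Proof:** (a) Draw each variable uniformly from its permitted values, parents first. The resulting distribution $P$ obeys all $d$-separations [Verma & Pearl, 1988], and its support is the given relation. The identity $P(x,y,z)P(z)=P(x,z)P(y,z)$ shows that every independency of a distribution holds in its support.

(b) Add the nodes of $A$ one at a time, parents first. Let $B$ be the set of nodes added before $v$, and let $S\subseteq B$ be the parents of $v$. Then $I(v,S,B\setminus S)_D$ holds. Apply this statement in $R$ to a tuple that matches the assignment on the family of $v$ and a tuple that matches it on $B$. The result matches it on $B\cup\{v\}$. $\square$

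Our main results are the next two theorems.

**Theorem 1 (sufficiency):** If every node of $D$ has at most $m$ ancestors, then $D$ is a perfect map of a relation with at most $6m\log^2(2m)+1$ values per variable.

**Theorem 2 (necessity):** For every $q\ge1$ there is a DAG $D_q$ that is not a perfect map of any $q$-valued relation. It has three layers and at most $5(100q)^{50(q+1)}$ nodes, and every node has at most $q+4$ ancestors.

Theorem 1 and the case $q=m-4$ of Theorem 2 give (1); the lower bound is trivial for $m\le4$. Both proofs are in the appendix, and both concern the same obstacle.

To transmit a dependency along a path, one would like to force neighboring nodes to share a color. The conditioned nodes must then have a neutral value, compatible with either color. But a relation does not know which nodes are conditioned on. An unconditioned node on the path can take the neutral value too, and so cut the path.

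Theorem 1 prevents this by counting. The conditioned nodes and the two endpoints announce how many colored ancestors they require, and the announcements leave no room for an additional neutral node. Theorem 2 shows that the cost of counting cannot be avoided. Fixing the parents of a $q$-valued node one by one can shrink its set of possible values at most $q-1$ times. We build a long path on which, whatever values the conditioned nodes take, some node can be fixed without either neighbor noticing.

## EXTENSIONS AND ELABORATIONS

The logarithms in Theorem 1 are spent on making sure that no ancestor is counted twice. They disappear for *multitrees*, the DAGs with at most one directed path from any node to any other.

**Theorem 3:** The least number of values that suffices for all multitrees with at most $m$ ancestors per node lies between $m-3$ and $6m+1$.

**Proof:** The DAG $D_q$ is a multitree. For the upper bound, delete the intervals from the proof of Theorem 1, which leaves $6m+1$ values. Intervals are needed only in Claim 1, to show that the nodes contributed by different parents are distinct. In a multitree, different parents of a node have no common ancestor. $\square$

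Bounding the number of parents does not bound the number of values.

**Theorem 4:** For every $q$, some DAG with at most two parents and at most $2q+3$ ancestors per node is not a perfect map of any $q$-valued relation.

**Proof:** In $D_q$, replace each middle-layer node $w$, with parents $u_1,\dots,u_{q+1}$, by its own chain $v_2\to\dots\to v_{q+1}=w$. Add the links $u_1\to v_2$ and $u_i\to v_i$ for $i\ge2$. The proof of Theorem 2 applies unchanged, except that the active path now runs along the chains. $\square$

The results also say something about probabilities. Meek's theorem allows an exceptional set of parameters, of measure zero, for which dependencies cancel. With the domains of Theorem 1, the positions of the zeros alone can exclude cancellation.

**Corollary:** Under the hypothesis of Theorem 1, there is a pattern of zeros for the conditional probability tables of $D$, on domains of size $O(m\log^2 m)$, such that *every* choice of positive probabilities for the other entries yields a distribution of which $D$ is a perfect map.

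**Proof:** Give probability zero to the values that are not permitted in the proof of Theorem 1. The distribution obeys all $d$-separations. Any further independency would also hold in its support, of which $D$ is a perfect map. $\square$

In the other direction, $D_q$ is a perfect map of some binary distribution, but no $q$-valued distribution factorizing over $D_q$ shows all the dependencies in its zeros.

Two gaps remain. We do not know whether the factor $\log^2 m$ in (1) can be removed. Also, the DAGs $D_q$ are large. As a function of the number $n$ of nodes alone, our theorems place the worst case only between $\Omega(\log n/\log\log n)$ and $O(n\log^2 n)$.

## REFERENCES

- Dahlgaard, S., Knudsen, M. B. T. & Rotbart, N., 2015. A simple and optimal ancestry labeling scheme for trees. *ICALP*. arXiv:1407.5011.
- Fagin, R., 1977. Multivalued dependencies and a new normal form for relational databases. *ACM Trans. Database Systems* 2.
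- Fagin, R., 1982. Horn clauses and database dependencies. *J. ACM* 29.
- Fraigniaud, P. & Korman, A., 2010. An optimal ancestry scheme and small universal posets. *STOC*.
- Geiger, D. & Pearl, J., 1988. On the logic of causal models. *UAI*.
- Göös, M. & Suomela, J., 2016. Locally checkable proofs in distributed computing. *Theory of Computing* 12.
- Hannula, M., 2023. Conditional independence on semiring relations. arXiv:2310.01910.
- Kannan, S., Naor, M. & Rudich, S., 1992. Implicit representation of graphs. *SIAM J. Discrete Math.* 5.
- Korman, A., Kutten, S. & Peleg, D., 2010. Proof labeling schemes. *Distributed Computing* 22.
- McDiarmid, C., 1989. On the method of bounded differences. *Surveys in Combinatorics*.
- Meek, C., 1995. Strong completeness and faithfulness in Bayesian networks. *UAI*. arXiv:1302.4973.
- Spirtes, P., Glymour, C. & Scheines, R., 1993. *Causation, Prediction, and Search*. Springer.
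- Verma, T. & Pearl, J., 1988. Causal networks: semantics and expressiveness. *UAI*. arXiv:1304.2379.

# APPENDIX

**Theorem 1 (sufficiency):** If every node of $D$ has at most $m$ ancestors, then $D$ is a perfect map of a relation with at most $6m\log^2(2m)+1$ values per variable.

**Proof:** For $1\le s\le m$ put
$$L(s)=s\log(2s),\qquad g(s)=2^{\lfloor\log s\rfloor}.$$
An *$s$-interval* is an interval $[x,x+L(s))\subseteq[0,L(m))$ in which $x$ is a multiple of $g(s)$. Since $L(s)\ge g(s)$, there are at most $L(m)/g(s)$ of them. The number of pairs consisting of $s$ and an $s$-interval is therefore at most
$$L(m)\sum_{s=1}^m\frac1{g(s)}\le L(m)(\lfloor\log m\rfloor+1)\le m\log^2(2m).$$

A value is either *idle* or consists of four items: a color (red, blue or grey), a parity (0 or 1), a size $s\in\{1,\dots,m\}$, and an $s$-interval. This gives the stated number of values. Red and blue nodes are called *bright*.

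The idle value is always permitted. A value of size $s$ is permitted at $v$ if both of the following hold.

(i) The family of $v$ does not contain both a red node and a blue node.

(ii) There is a set $S$, possibly empty, of bright parents of $v$ that have the parity of $v$, whose sizes sum to $s-1$, and whose intervals are pairwise disjoint and contained in that of $v$.

Let $R$ be the resulting relation. By Lemma 1(a), $D$ is an I-map of $R$. We first show that a size is a valid lower bound on a count, and that the true count of any tree can be announced.

*Claim 1.* In any tuple of $R$, a node $v$ of size $s$ has at least $s-1$ proper ancestors $u$ with the following properties: $u$ has the parity of $v$, the interval of $u$ lies in that of $v$, and on some directed path from $u$ to $v$ all nodes before $v$ are bright.

Proof of Claim 1: Use induction on $s$. A member of $S$ of size $s'$ contributes itself and $s'-1$ of its ancestors, all with intervals inside its own. Intervals are nonempty, and those of the members of $S$ are disjoint, so no node is contributed twice.

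*Claim 2.* Consider a tree with at most $m$ nodes whose links point toward its root. Give each node the size of its subtree. Then each node of size $s$ can be given an $s$-interval so that the intervals of its parents in the tree are disjoint and lie inside its own.

Proof of Claim 2: Start the interval of the root at 0. Suppose a node of size $s$ has an interval starting at $x$, and its parents in the tree have sizes $s_1\ge s_2\ge\cdots$, which sum to $s-1$. Start the first parent's interval at $x$; this is allowed because $g(s_1)$ divides $g(s)$. For $i\ge2$, start the $i$-th interval at the first multiple of $g(s_i)$ at or after the end of the preceding one. For these $i$ we have $2s_i\le s$, so
$$L(s_i)+g(s_i)\le s_i\log(4s_i)\le s_i\log(2s).$$
Also $L(s_1)\le s_1\log(2s)$. The total length used is at most $(s-1)\log(2s)<L(s)$, which proves the claim.

Now let $a$ and $b$ be joined by a path that is active given $Z$. We show that $I(a,Z,b)_R$ fails. This suffices, because $I(X,Z,Y)_R$ implies $I(a,Z,b)_R$ for all $a\in X$ and $b\in Y$.

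For $r\in Z\cup\{a,b\}$, define the *region* $G(r)$ to be the set of nodes outside $Z$ having a directed path to $r$ on which no node before $r$ is in $Z$. In particular, $a\in G(a)$ and $b\in G(b)$. There is a sequence
$$a=r_0,\ r_1,\ \dots,\ r_l=b,\qquad r_1,\dots,r_{l-1}\in Z,$$
in which consecutive regions intersect. To obtain one, cut the active path at its head-to-head nodes, and replace each of these by a nearest descendant in $Z$ (itself, if it is in $Z$). Each piece of the path has a node from which its links lead to both ends, and that node lies in both corresponding regions.

Take a shortest such sequence. Its members are distinct, and
$$G(r_i)\cap G(r_j)=\varnothing\quad\text{whenever }|i-j|\ge2. \tag{2}$$
The union $G$ of its regions is partitioned by the sets $T_0=G(a)$ and $T_i=G(r_i)\setminus G(r_{i-1})$. Only $T_l$ can be empty, since for $0<i<l$ the set $T_i$ contains $G(r_i)\cap G(r_{i+1})$.

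Let $v\in T_i$ with $v\ne r_i$, and let $v'$ be the next node on a path witnessing $v\in G(r_i)$. Then $v'\notin G(r_{i-1})$ when $i>0$, for otherwise $v$ would be in that region too. Hence $v'\in T_i$ or $v'=r_i\in Z$. Choosing one such link for every $v$ turns $T_i\cup\{r_i\}$, for each nonempty $T_i$, into a tree with root $r_i$. These trees are disjoint; note that $b\in T_l$ if $T_l$ is nonempty. Each consists of ancestors of its root, so it has at most $m$ nodes.

Define a tuple $\sigma$ as follows. The nodes of the $i$-th tree get parity $i\bmod2$, and sizes and intervals from Claim 2. The nodes of $G$ are red, the nodes $r_1,\dots,r_{l-1}$ are grey, and all other nodes are idle. Define $\tau$ in the same way with blue in place of red. Both tuples belong to $R$, and they agree on $Z$.

Suppose that $\mu\in R$ agrees with $\sigma$ on $\{a\}\cup Z$ and with $\tau$ on $b$. In $\mu$, no node of $Z$ is bright, and the root of each tree keeps its size and parity. By Claim 1, $G(r_i)$ contains at least $|T_i|$ bright nodes of parity $i\bmod2$, where the root itself is counted if it is $a$ or $b$. The sets so obtained are pairwise disjoint: by parity for consecutive indices, and by (2) for the others. Since $\sum_i|T_i|=|G|$, every node of $G$ is bright in $\mu$.

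By (i), the two ends of any link within $G$ have the same color. So do all bright parents of each $r_i\in Z$, because $r_i$ is not idle. Each region therefore has a single color, and consecutive regions have the same color because they intersect. But $a$ is red and $b$ is blue. Hence $\mu$ does not exist. $\square$

**Theorem 2 (necessity):** For every $q\ge1$ there is a DAG $D_q$ that is not a perfect map of any $q$-valued relation. It has three layers and at most $5(100q)^{50(q+1)}$ nodes, and every node has at most $q+4$ ancestors.

**Proof:** Put
$$d=q+1,\qquad p=100q,\qquad k=p^7,\qquad h=p^{11},\qquad N=p^{25}.$$
The DAG $D_q$ consists of the following.

- *Sources*: disjoint sets $U_1,\dots,U_d$ of $N$ parentless nodes each.
- *Readers*: for every $(u_1,\dots,u_d)\in U_1\times\dots\times U_d$, one node with these parents. We identify a reader with the list of its parents.
- *Connectors*: for every ordered pair $w,w'$ of distinct readers, three new nodes $c,e,c'$ with links $w\to c\leftarrow e\to c'\leftarrow w'$.

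There are at most $5N^{2d}$ nodes, and none has more than $d+3=q+4$ ancestors. Let $R$ be a $q$-valued relation of which $D_q$ is an I-map. We shall find an independency of $R$ that is not a $d$-separation.

Call $1,\dots,q$ *letters*. For each source, fix a map from the letters onto the values that it takes in $R$. For a reader $w$ and a word $x$ of length $t\le d$, let $V_w(x)$ be the set of values that $w$ takes in the tuples where its first $t$ parents have the values named by $x$. By Lemma 1(b), every combination of source values occurs. Hence, for $t<d$ and every letter $\lambda$,
$$\varnothing\ne V_w(x\lambda)\subseteq V_w(x),\qquad |V_w(x)|\le q. \tag{3}$$

A *fork* of order $t$, where $0\le t\le q-1$, is a pair of readers
$$w=(u,s,r),\qquad w'=(u,s,r'),$$
with $u\in U_1\times\dots\times U_t$, $s\in U_{t+1}$ and $r,r'\in U_{t+2}\times\dots\times U_d$. For now we allow $r=r'$. We call $u$ the *stem*, and we call $s$ and the entries of $r$ and $r'$ the *loose sources*. A word $x$ of length $t$ *breaks* the fork if, for some letter $\lambda$,
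$$V_w(x\lambda)=V_w(x)\quad\text{and}\quad V_{w'}(x\lambda)=V_{w'}(x). \tag{4}$$

*Claim 3.* There are a set $K$ of sources and $h$ forks such that:

(a) all stems lie in $K$;

(b) the loose sources, listed with repetitions over all the forks, are distinct and lie outside $K$;

(c) for every assignment $W$ of letters to $K$, some fork is broken by the word $W(u)$ on its stem $u$.

Proof of Claim 3: We take $K$ to be the set of entries of a $d\times k$ array whose $i$-th row has its entries in $U_i$. For a stem $u$ and a word $x$ of the same length, let $\varphi(u,x)$ be the probability that $x$ breaks a fork with stem $u$ whose loose sources are drawn independently and uniformly from the appropriate sets $U_i$. Let $\varphi_K(u,x)$ be the same probability when each loose source is instead a uniformly chosen entry of the appropriate row.

**Forks inside the array are often broken.** Fix any array and any $W$. Draw a reader $w=(u_1,\dots,u_d)$ by choosing one entry from each row, independently and uniformly, and put $x_i=W(u_i)$. By (3), two consecutive members of the chain of $q+1$ sets $V_w(x_1\cdots x_t)$, $0\le t\le q$, are equal. Let $\pi_t$ be the probability that the members with indices $t$ and $t+1$ are equal. Then $\sum_{t=0}^{q-1}\pi_t\ge1$.

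For a given $t$, form $w'$ by keeping the first $t+1$ parents of $w$ and redrawing the rest. Conditional on the first $t+1$ draws, $w$ and $w'$ are independent and identically distributed. By Jensen's inequality, (4) holds with $x=x_1\cdots x_t$ and $\lambda=x_{t+1}$ with probability at least $\pi_t^2$. Thus, if $t$ is uniform and the stem $u$ is drawn from the first $t$ rows,
$$\mathbb E_{t,u}\,\varphi_K(u,W(u))\ \ge\ \frac1q\sum_{t=0}^{q-1}\pi_t^2\ \ge\ \frac1{q^2}. \tag{5}$$

**Some array is a fair sample of the sources.** We use the following inequality [McDiarmid, 1989]. If $f$ is a function of $M$ independent variables, and changing any one of them changes $f$ by at most $c$, then
$$\Pr(f\ge\mathbb Ef+\varepsilon)\le\exp\!\big(-2\varepsilon^2/(Mc^2)\big).$$

Choose the $dk$ entries of the array independently and uniformly, and fix a pair $(u,x)$. A fork draws at most two positions from each row. With probability at least $1-d/k$ these positions are all distinct, and in that case the entries in them are independent and uniform. So the mean of $\varphi_K(u,x)$ is at most $\varphi(u,x)+d/k$. Changing one entry changes $\varphi_K(u,x)$ by at most $2/k$. Taking $\varepsilon=1/(4q^2)\ge d/k$, we obtain
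$$\Pr\Big(\varphi_K(u,x)>\varphi(u,x)+\frac1{2q^2}\Big)\le\exp\Big(-\frac{k}{32q^4d}\Big)\le\exp(-p^2).$$

The number of pairs $(u,x)$, over all orders, is at most $(Nq)^q\le p^{26q}<\exp(p^2)$. We may therefore fix an array for which $\varphi\ge\varphi_K-1/(2q^2)$ at every pair. By (5), for every $W$,
$$\mathbb E_{t,u}\,\varphi(u,W(u))\ge\frac1{2q^2}. \tag{6}$$

**Choosing the forks.** Draw $h$ forks independently. For each, choose $t$ uniformly, draw the stem from the array, and draw the loose sources uniformly from the sets $U_i$. Then (a) holds.

There are at most $q^{dk}\le\exp(p^9)$ assignments $W$. By (6), the probability that (c) fails is at most
$$\exp\!\big(p^9-h/(2q^2)\big)=\exp(-4999\,p^9)<\tfrac12 .$$
The loose draws and the array entries together number at most $2dh+dk\le p^{12}$. A loose draw coincides with any specified other one of these with probability at most $1/N$. Hence (b) fails with probability at most $p^{24}/N<\frac12$. Some choice of forks satisfies all three conditions, which proves the claim.

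Let the forks of Claim 3 be $(w_j,w'_j)$ for $1\le j\le h$, and let $s_j$ be the loose source shared by $w_j$ and $w'_j$. The $2h$ readers are distinct, because their last parents are distinct by (b). For $j<h$, let $c_j,e_j,c'_j$ be the connector from $w'_j$ to $w_{j+1}$. Put
$$a=w_1,\qquad b=w'_h,\qquad Z=K\cup\{c_j,c'_j: j<h\}.$$
The path
$$w_1\leftarrow s_1\to w'_1\to c_1\leftarrow e_1\to c'_1\leftarrow w_2\leftarrow s_2\to\cdots\leftarrow s_h\to w'_h$$
is active given $Z$. We show that $I(a,Z,b)_R$ nevertheless holds.

Let $\sigma,\tau\in R$ agree on $Z$, and let $W$ name their common values on $K$. By (c), some fork, say the $i$-th, is broken by the word $x$ on its stem. Let $\lambda$ be as in (4). Since
$$\sigma(w_i)\in V_{w_i}(x)=V_{w_i}(x\lambda),$$
some $\sigma'\in R$ agrees with $\sigma$ on $w_i$ and on the stem, and gives $s_i$ the value named by $\lambda$. Likewise, some $\tau'\in R$ agrees with $\tau$ on $w'_i$ and on the stem, and gives $s_i$ that same value.

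Now assign values to the ancestors of $\{a,b\}\cup Z$ as follows.

- On $K$, use the common values of $\sigma$ and $\tau$.
- For $j<i$, use $\sigma$ on the ancestors of $w_j,w'_j$ and on $c_j,e_j,c'_j$.
- On the ancestors of $w_i$ use $\sigma'$, and on those of $w'_i$ use $\tau'$.
- Use $\tau$ on the ancestors of $w_j,w'_j$ for $j>i$, and on $c_j,e_j,c'_j$ for $i\le j<h$.

By (b), these prescriptions overlap only in $K$ and at $s_i$, where they agree. On every family, the assignment coincides with one of $\sigma,\sigma',\tau',\tau$. For the families of $c'_{i-1}$ and $c_i$, when these nodes exist, this uses $\sigma'(w_i)=\sigma(w_i)$ and $\tau'(w'_i)=\tau(w'_i)$.

By Lemma 1(b), the assignment extends to a tuple of $R$. That tuple agrees with $\sigma$ on $\{a\}\cup Z$ and with $\tau$ on $\{b\}\cup Z$. Thus $I(a,Z,b)_R$ holds, and $D_q$ is not a perfect map of $R$. $\square$
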